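# Analytic Regularity of Optimal Controls for Incommensurate Fractional-Orders Linear-Quadratic Problems: A Resonance Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Pontryagin maximum principle for incommensurate Caputo systems can be supplemented by a regularity statement. Our problems have linear dynamics, one input with values in $[-1,1]$, a free endpoint, and a quadratic running cost that is affine in the input. The coefficients are real analytic on the closed time interval. There are $n$ equations of orders $\alpha_1,\dots,\alpha_n\in(0,1)$ and any number of first-order equations. We prove that all these problems have an optimal control that is analytic on an open dense set if and only if the $2^n$ subset sums of the orders are distinct modulo $1$. If two subset sums differ by an integer, then every admissible measurable function is the only optimal control, and the only extremal, of some such problem. No first-order equation is needed when that integer is $0$ or $1$. Finally, an example shows that analyticity at the final time cannot be dropped.

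## 1. Introduction

The Pontryagin maximum principle [1] is stated for measurable controls, and it does not say how irregular an optimal control can be. For ordinary differential equations, Sussmann [2] gave a general answer. If a real-analytic system has one bounded input that enters linearly, then every reachable point is reached by a control that is analytic on an open dense set of times. Adjoining time and cost to the state gives the same conclusion for some optimal control. Sussmann also showed that this fails for $C^\infty$ data. For a sub-Riemannian version, see [3, Appendix A].

Fractional maximum principles were proved by Kamocki [4] and by Bergounioux and Bourdin [5]. For systems in which each equation has its own order, Bourdin [6] developed the Cauchy–Lipschitz theory and Kamocki [7] proved the existence of optimal controls. Ndaïrou and Torres [8] then gave a maximum principle for such incommensurate systems. They work with bounded measurable controls, make needle variations at Lebesgue points, and treat all multi-orders alike. We know of no published extension of Sussmann's theorem to fractional systems, and of no published counterexample.

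Here we determine, for linear-quadratic problems with one input entering linearly, when Sussmann's conclusion can be added to the principle of [8]. The answer depends on the arithmetic of the orders. Call them *resonant* if two different subsets have sums that differ by an integer.

- For nonresonant orders, Sussmann's conclusion holds, with no convexity or nondegeneracy assumption.
- For resonant orders, analytic data imply nothing beyond measurability, even when the extremal is unique. If the integer is $d\ge2$, our construction adjoins $d-1$ first-order equations.

For two equations, regularity thus fails exactly when $\alpha_1=\alpha_2$ or $\alpha_1+\alpha_2=1$. It fails for every commensurate pair, however close to $(1,1)$, and it holds for the orders $(1/3,1/2)$ of the example in [8].

The counterexamples use the Gamma-function multipliers of the Erdélyi–Kober operators [9]. The regularity proof continues the switching function around the final time, where each order contributes its own phase. Its local step is an elementary case of analytic microlocal ellipticity. Noninteger differences of orders play a related role in the entanglement principle for fractional Laplacians [10], which we do not use.

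The paper is organized as follows. Section 2 sets up a calculus of fractional integrals with holomorphic kernels. Section 3 states the problem, treats resonant orders (Theorem 1) and nonresonant orders (Theorem 2), and deduces the criterion (Corollary 2). Section 4 gives an example, and Section 5 lists what remains open.

## 2. Preliminaries

We work on $[0,1]$ and identify controls that agree almost everywhere. We write $\langle f,g\rangle=\int_0^1 f\cdot g\,dt$ and $\alpha(S)=\sum_{i\in S}\alpha_i$.

**Definition 1.** The orders $\alpha_1,\dots,\alpha_n\in(0,1)$ are *resonant* if $\alpha(S)-\alpha(T)\in\mathbb Z$ for two different sets $S,T\subset\{1,\dots,n\}$. These sets can always be taken disjoint.

**Definition 2.** A control is *regular* if it agrees almost everywhere with a real-analytic function on an open dense subset of $[0,1]$. Equivalently, every interval has a subinterval on which it does so.

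Let $V\subset\mathbb C$ be a bounded convex open neighbourhood of $[0,1]$, which we shrink when necessary. For $\beta>0$ and a bounded holomorphic scalar or matrix function $k$ on $V\times V$, put
$$
I^\beta_{0+}[k]v(t)=\int_0^t\frac{(t-s)^{\beta-1}}{\Gamma(\beta)}k(t,s)v(s)\,ds,\qquad
I^\beta_{1-}[k]v(t)=\int_t^1\frac{(s-t)^{\beta-1}}{\Gamma(\beta)}k(t,s)v(s)\,ds .
$$
For $\beta=0$, both symbols mean multiplication by $k(t,t)$. The choice $k=1$ gives the Riemann–Liouville integrals $I^\beta_{0+}$ and $I^\beta_{1-}$. For a base point $t_1$ and complex $z$, we integrate along the segment $z_\vartheta=t_1+\vartheta(z-t_1)$:
$$
I^\beta_{t_1+}[k]g(z)=\frac{(z-t_1)^\beta}{\Gamma(\beta)}\int_0^1(1-\vartheta)^{\beta-1}k(z,z_\vartheta)g(z_\vartheta)\,d\vartheta. \tag{1}
$$

**Definition 3.** A *left operator* is a sum $\sum_\beta I^\beta_{0+}[k_\beta]$ in which each bounded interval contains finitely many of the exponents $\beta\ge0$, and $\sum_\beta M^{-\beta}\sup\|k_\beta\|<\infty$ for some $M\ge1$. *Right operators* are defined in the same way with $I^\beta_{1-}$.

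The factors $1/\Gamma(\beta)$ make these series converge in operator norm on $L^p(0,1)$, $1\le p\le\infty$.

**Lemma 1** (Operator calculus). *Parts (a) and (b) hold for right operators as well as for left ones.*

*(a) Sums and products of left operators are left operators. So is $(1-P)^{-1}$ if all exponents of the left operator $P$ are positive. These operations preserve integer exponents.*

*(b) A nonzero scalar left operator can be written as*
$$P=c(t)I^\mu_{0+}+\sum_{\beta>\mu}I^\beta_{0+}[k'_\beta],$$
*with $c\not\equiv0$ holomorphic. The **order** $\mu$ and the **leading coefficient** $c$ are unique. In a product, orders add and leading coefficients multiply. An operator with integer exponents has integer order.*

*(c) For a right operator $R=\sum_\beta I^\beta_{1-}[k_\beta]$ and $j\in\mathbb Z$, put $k_\beta^*(t,s)=k_\beta(s,t)^\top$ and*
$$
R^{\pm}=\sum_\beta e^{\pm\mathrm i\pi\beta}I^\beta_{0+}[k_\beta],\qquad
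R^{[j]}=\sum_\beta e^{2\pi\mathrm ij\beta}I^\beta_{0+}[k^*_\beta].
$$
*These operators depend only on $R$, and $R^{[0]}$ is the transpose of $R$. Moreover, $(RR')^\pm=R^\pm R'^\pm$ and $(RR')^{[j]}=R'^{[j]}R^{[j]}$. If $R$ is scalar, with order $\mu$ and leading coefficient $c$, then $R^\pm$ and $R^{[j]}$ have order $\mu$ and leading coefficients $e^{\pm\mathrm i\pi\mu}c$ and $e^{2\pi\mathrm ij\mu}c$.*

*Proof.* By Fubini's theorem, $I^\beta[k]I^\gamma[k']=I^{\beta+\gamma}[k'']$ for left and right integrals alike, with the same function
$$
k''(t,s)=\frac1{\mathrm B(\beta,\gamma)}\int_0^1\vartheta^{\beta-1}(1-\vartheta)^{\gamma-1}k(t,r)k'(r,s)\,d\vartheta,\qquad r=t+\vartheta(s-t).
$$
If $\beta=0$ or $\gamma=0$, one evaluates $k(t,r)k'(r,s)$ at $r=t$ or $r=s$, respectively. Hence the weighted sum in Definition 3 is submultiplicative. It tends to zero as $M\to\infty$ when all exponents are positive, so the Neumann series converges. This proves (a) and the product rules in (c).

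Now expand each $k_\beta(t,s)$ in powers of $s-t$. Near the diagonal, the kernel of the integral part of $R$ becomes an absolutely convergent series
$$\sum_{\mu>0} c_\mu(t)\,(s-t)^{\mu-1}/\Gamma(\mu).$$
The kernel is analytic in $s>t$, so it vanishes if and only if all $c_\mu$ do. The same argument applies to left operators. The first nonzero term defines the order, with the multiplication part counted as order $0$. Taylor's formula with remainder, applied to the finitely many exponents not exceeding that order, gives the representation in (b). The rule for products follows from $k''(t,t)=k(t,t)k'(t,t)$.

The same expansion gives the kernels of $R^\pm$ and $R^{[j]}$ as
$$
\sum_{\mu>0} e^{\pm\mathrm i\pi\mu}c_\mu(t)\frac{(t-s)^{\mu-1}}{\Gamma(\mu)}
\quad\text{and}\quad
\sum_{\mu>0} e^{2\pi\mathrm ij\mu}c_\mu(s)^\top\frac{(t-s)^{\mu-1}}{\Gamma(\mu)} .
$$
This proves the rest of (c). ∎

The next fact is classical in linear control theory.

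**Lemma 2** (Finitely many moments). *Let $\psi:(0,1)\to\mathbb R^N$ be analytic and integrable. For every measurable $u:[0,1]\to[-1,1]$ there is a regular $\tilde u:[0,1]\to[-1,1]$ with $\int\psi\tilde u=\int\psi u$.*

*Proof.* We may assume that the components of $\psi$ are linearly independent. The moments of all controls form a convex set. If $\int\psi u$ lies on its boundary, a supporting hyperplane gives $u=\operatorname{sgn}(e\cdot\psi)$ for some $e\ne0$, so $u$ is regular. The moments of step controls form a dense convex subset, which therefore contains every interior point. ∎

## 3. Main Results

Let $\alpha_1,\dots,\alpha_n\in(0,1)$, let $m\ge0$, and put $\alpha_{n+1}=\dots=\alpha_{n+m}=1$. Write $x=(x_1,\dots,x_{n+m})$ and $X=(x_0,x)$, where $x_0=u$. We consider the problem
$$
\begin{gathered}
J[u]=\varphi(x(1))+\int_0^1L(t,x(t),u(t))\,dt\longrightarrow\max,\\
{}^{c}D^{(\alpha)}_{0+}x=A(t)x+B(t)u,\qquad x(0)=\bar x,\qquad u(t)\in[-1,1],
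\end{gathered}\tag{2}
$$
under the following assumptions:

- $L=\frac12X\cdot q(t)X+\ell(t)\cdot X$, where $q$ is symmetric and $q_{00}=0$;
- $A$, $B$, $q$ and $\ell$ are real analytic on a neighbourhood of $[0,1]$;
- $\varphi$ is of class $C^1$.

As usual, the state equation means $x=\bar x+I^{(\alpha)}_{0+}(Ax+Bu)$, where $I^{(\alpha)}_{0+}=\operatorname{diag}(I^{\alpha_i}_{0+})$. All trajectories stay in one ball. After a cut-off outside that ball, the case $m=0$ satisfies the assumptions of [8].

Let $H=L+\lambda\cdot(Ax+Bu)$. In integral form, the adjoint system and the transversality condition of [8] read
$$
\lambda_i(t)=\frac{(1-t)^{\alpha_i-1}}{\Gamma(\alpha_i)}\,\partial_i\varphi(x(1))+I^{\alpha_i}_{1-}\Big(\frac{\partial H}{\partial x_i}\Big)(t). \tag{3}
$$
The Neumann series gives a unique integrable solution, continuous on $[0,1)$. Hence the *switching function* $\sigma=\partial H/\partial u$ is continuous on $[0,1)$. A control is an *extremal* if it satisfies the maximality condition $\sigma u=|\sigma|$ almost everywhere. We derive this condition directly, so no result of [8] is needed.

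**Lemma 3** (Existence and maximum principle). *Problem (2) has an optimal control. The derivative of $J$ at $u$ is $v\mapsto\langle\sigma,v\rangle$, and every optimal control is an extremal.*

*Proof.* The trajectories are bounded in a Hölder norm, so weak* convergence of controls implies uniform convergence of states. Since $L$ is affine in $u$, the functional $J$ is weak* continuous on the admissible set and attains its maximum.

Let $\xi=I^{(\alpha)}_{0+}(A\xi+Bv)$. Pairing (3) with $A\xi+Bv$ gives
$$\langle\lambda,Bv\rangle=\nabla\varphi(x(1))\cdot\xi(1)+\langle L_x,\xi\rangle .$$
Adding $\langle L_u,v\rangle$ gives the derivative. At a maximizer, $\langle\sigma,v-u\rangle\le0$ for all admissible $v$, which is the maximality condition. ∎

### 3.1. Resonant Orders

Call a quadratic form on $L^2(0,1)$ *positive analytic* if it is positive for $Y\ne0$ and equals
$$\mathcal K(Y)=\int_0^1\!\!\int_0^1K(t,s)Y(t)Y(s)\,ds\,dt,$$
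with $K$ symmetric and real analytic near $[0,1]^2$. In this subsection, $I^a=I^a_{0+}$ and $\tau=2-t$.

**Lemma 4** (Two positive analytic forms). *Let $0<a<1$ and $\rho=(1-a)/3$. There are positive analytic forms $\mathcal K_1$ and $\mathcal K_0$ such that, for all real $y\in L^2(0,1)$,*
$$
\int_0^1\tau^{1/2-a}\,y\;I^a\big(\tau^{-1/2}I^{1-a}y\big)\,dt=\mathcal K_1(y), \tag{4}
$$
$$
\int_0^1\Big[\tau^{2\rho-1}(I^ay)^2-\tau^{4\rho-1}\big(I^a(\tau^{-\rho}y)\big)^2\Big]dt=\mathcal K_0(I^ay). \tag{5}
$$

*Proof.* Use the variable $s=\log(2/\tau)\in[0,\log2]$, so that $ds=dt/\tau$. This substitution preserves positive analytic forms, and so does multiplication of the argument by a power of $\tau$. For $\nu>0$, the operator $v\mapsto\tau^\nu I^a(\tau^{-\nu-a}v)$ becomes convolution with
$$
g_{\nu,a}(s)=\frac{e^{-\nu s}(1-e^{-s})^{a-1}}{\Gamma(a)}\quad(s>0),\qquad
\hat g_{\nu,a}(z)=\frac{\Gamma(z+\nu)}{\Gamma(z+\nu+a)},
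$$
where the hat denotes the Laplace transform. Functions on $[0,\log 2]$ are extended by zero. If $M(\xi)$ is positive, even and exponentially decaying, then $\int M(\xi)|\hat v(\mathrm i\xi)|^2d\xi$ is a positive analytic form in $v$.

*Proof of (4).* Put $v=\tau^{1-a/2}y$ and $\kappa=g_{(1-a)/2,\,a}*g_{a/2,\,1-a}$. The left side of (4) equals
$$\int v\,(\kappa*v)\,ds=\frac1{2\pi}\int\operatorname{Re}\hat\kappa(\mathrm i\xi)\,|\hat v(\mathrm i\xi)|^2d\xi.$$
The reflection formula gives
$$
\hat g_{(1-a)/2,\,a}(\mathrm i\xi)=\frac1\pi\Big|\Gamma\Big(\frac{1-a}2+\mathrm i\xi\Big)\Big|^2\cos\pi\Big(\frac a2+\mathrm i\xi\Big),
$$
and the same identity with $1-a$ in place of $a$. The product of the two cosines is $\frac12(\sin\pi a-\mathrm i\sinh2\pi\xi)$. Therefore
$$
\operatorname{Re}\hat\kappa(\mathrm i\xi)=\frac{\sin\pi a}{2\pi^2}\Big|\Gamma\Big(\frac{1-a}2+\mathrm i\xi\Big)\Gamma\Big(\frac a2+\mathrm i\xi\Big)\Big|^2,
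$$
which is positive, even and exponentially decaying.

*Proof of (5).* Now put $\kappa=g_{2\rho,\,a}*g_{\rho+a,\,1-a}$ and $\eta(s)=(1-e^{-s})/s$. Then
$$
\kappa(s)=\int_0^1\frac{\vartheta^{a-1}(1-\vartheta)^{-a}}{\Gamma(a)\Gamma(1-a)}\,
e^{-[2\rho\vartheta+(\rho+a)(1-\vartheta)]s}\,\eta(\vartheta s)^{a-1}\,\eta((1-\vartheta)s)^{-a}\,d\vartheta .
$$
On the half-strip $\operatorname{Re}s>-1$, $|\operatorname{Im}s|<1$, the function $\eta$ has no zeros and $1/|\eta(s)|\le C(1+|s|)$. Thus $\kappa$ extends holomorphically to this half-strip, decays exponentially there, and satisfies $\kappa(0)=1$. By Cauchy's estimate, $w=\kappa'+\rho\kappa$ is holomorphic and exponentially decaying on a smaller half-strip containing $[0,\infty)$. Regard $w$ as a convolution kernel on $s>0$. Since $\rho+a=1-2\rho$,
$$
1+\hat w(z)=(z+\rho)\hat\kappa(z)=\frac{\hat g_{2\rho,a}(z)}{\hat g_{\rho,a}(z)}
=\frac{\Gamma(z+2\rho)\Gamma(z+1-2\rho)}{\Gamma(z+\rho)\Gamma(z+1-\rho)} .
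$$
The reflection formula now gives
$$
M(\xi):=1-|1+\hat w(\mathrm i\xi)|^2=\frac{\sin^22\pi\rho-\sin^2\pi\rho}{\sin^22\pi\rho+\sinh^2\pi\xi},
$$
which is positive because $0<\rho<1/3$.

Put $v=\tau^{\rho+a}y$ and $Z=\tau^\rho I^ay$. On $[0,\log2]$ we have $Z=g_{\rho,a}*v$ and
$$\tau^{2\rho}I^a(\tau^{-\rho}y)=g_{2\rho,a}*v=Z+w*Z.$$
By Plancherel's theorem, the left side of (5) is
$$
\int_0^{\log2}\!\big[Z^2-(Z+w*Z)^2\big]ds=\frac1{2\pi}\int M(\xi)|\hat Z(\mathrm i\xi)|^2d\xi+\int_{\log2}^\infty(w*Z)^2ds .
$$
The first term is a positive analytic form in $Z$. The second is nonnegative, and its kernel $\int_{\log2}^\infty w(r-s)w(r-s')\,dr$ is analytic near $[0,\log2]^2$. ∎

**Theorem 1** (Every control is optimal). *Let $S,T\subset\{1,\dots,n\}$ be disjoint and not both empty. Suppose that $d=\alpha(S)-\alpha(T)$ is a nonnegative integer, and let $m=\max(d-1,0)$, $\bar x=0$ and $\varphi=0$. Then there are analytic $A$, $B$ and $q$ with the following property. For every measurable $u^*:[0,1]\to[-1,1]$ there is an analytic $\ell$ such that $u^*$ is the only optimal control and the only extremal of (2).*

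*Proof.* Given a set $U$ of indices, connect the corresponding equations in a chain: the first has right-hand side $u$, and each later one has the preceding state as its right-hand side. The last state is $I^{\alpha(U)}u$. For $U=\emptyset$ we use $u$ itself. Unused equations have right-hand side zero.

The set $S$ is nonempty. Fix $i\in S$, put $a=\alpha_i$, and let $y=I^{\alpha(S)-a}u$ be the output of the chain $S\setminus\{i\}$. Let $Y$ be the output of the chain formed by $T$ and the $m$ first-order equations.

If $d=0$, then $T\ne\emptyset$ and $Y=I^ay$ is a state. Take
$$
{}^cD^a_{0+}x_i=\tau^{-\rho}y,\qquad L=2h(t)Y-\tau^{2\rho-1}Y^2+\tau^{4\rho-1}x_i^2 .
$$
If $d\ge1$, then $Y=I^{\alpha(S)-1}u$ and $y=I^{1-a}Y$. Take
$$
{}^cD^a_{0+}x_i=\tau^{-1/2}y,\qquad L=2h(t)Y-\tau^{1/2-a}\,Yx_i .
$$
In both cases $L$ is affine in $u$, and Lemma 4 gives $J[u]=2\langle h,Y\rangle-\mathcal K(Y)$ for a positive analytic form $\mathcal K$ with kernel $K$.

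Let $Y^*$ correspond to $u^*$, and choose
$$h(t)=\int_0^1K(t,s)Y^*(s)\,ds.$$
This function is analytic near $[0,1]$, and
$$J[u]=\mathcal K(Y^*)-\mathcal K(Y-Y^*).$$
Fractional integration is injective, so $u^*$ is the only maximizer. If $u$ is an extremal, Lemma 3 gives $0\ge\langle\sigma,u^*-u\rangle=2\mathcal K(Y^*-Y)$, so $u=u^*$. ∎

The needle variations of [8] are made outside a null set of times. For resonant orders, analyticity does not reduce this exceptional set.

**Corollary 1** (Exceptional times). *Let $N\subset(0,1)$ be a null set. In Theorem 1 one can choose $u^*$ so that the following holds for every $t_0\in N$ and $\omega\in[-1,1]$. If $x^\theta$ is the trajectory obtained by replacing $u^*$ with $\omega$ on $[t_0,t_0+\theta)$, then $(x^\theta(1)-x^*(1))/\theta$ has no limit as $\theta\to0^+$. If $N$ is dense, every representative of $u^*$ is discontinuous everywhere.*

*Proof.* Put $O_1=(0,1)$. In each component $(b,c)$ of $O_k$, choose an open set containing $N\cap(b,c)$ on which $\int ds/(c-s)<2^{-k}$. Let $O_{k+1}$ be the union of these sets. Then $|O_{k+1}\cap(t,c)|\le2^{-k}(c-t)$ for $b\le t<c$. Put $u^*=(-1)^k$ on $O_k\setminus O_{k+1}$, which defines $u^*$ almost everywhere.

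For $t_0\in N$, let $c_k$ be the right endpoint of its component in $O_k$. Then $c_k\to t_0$, and the mean of $u^*$ on $(t_0,c_k)$ is $(-1)^k+O(2^{-k})$. The construction in Theorem 1 contains a state $x_l=I^{\alpha_l}u$, for which
$$
\frac{x_l^\theta(1)-x_l^*(1)}\theta=\frac{(1-t_0)^{\alpha_l-1}}{\Gamma(\alpha_l)}\Big(\omega-\frac1\theta\int_{t_0}^{t_0+\theta}u^*\,ds\Big)+o(1).
$$
This has no limit. If $N$ is dense, then in every interval $u^*$ takes both values $\pm1$ on sets of positive measure. ∎

### 3.2. Nonresonant Orders

**Lemma 5** (One-sided continuation). *Let $P\neq0$ be a scalar left operator and let $u\in L^\infty(0,1)$ be real. Suppose that, on an open interval $U\subset(0,1)$, the function $Pu$ agrees almost everywhere with the boundary value of a function that is holomorphic just above $U$ and continuous up to $U$. Then $u$ is analytic on a subinterval of $U$.*

*Proof.* Let $P$ have order $\mu$ and leading coefficient $c$, and fix an integer $N>\mu$. For $\beta\ge1$, integration by parts gives
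$$I^\beta[k]=\big(I^{\beta-1}[k]-I^\beta[\partial_sk]\big)I^1.$$
Write $I^{N-\mu}P$ as in Lemma 1(b) and use this identity $N$ times. We obtain
$$
I^{N-\mu}P=(c+P')I^N, \tag{6}
$$
where $P'$ is a left operator with positive exponents. Cauchy's estimate preserves the summability condition on a smaller $V$. Identity (6) holds, with the same kernels, for every base point.

Choose $t_0\in U$ with $c(t_0)\ne0$. Let $\Delta$ be the closed upper half-disc with centre $t_0$ and small radius $\varepsilon$, and put $t_1=t_0-\varepsilon$. Let $\mathcal H$ be the Banach space of functions that are continuous on $\Delta$ and holomorphic inside.

The contribution of $u|_{[0,t_1]}$ to $Pu$ extends to an element of $\mathcal H$. So we may move the base point to $t_1$, and $Pu$ still agrees on the diameter with some $g\in\mathcal H$. By (6), the continuous real function $v=I^N_{t_1+}u$ satisfies
$$(c+P')v=I^{N-\mu}_{t_1+}g$$
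on the diameter.

By (1), the operator $I^\beta_{t_1+}[k]$ acts on $\mathcal H$ with norm at most $\sup|k|\,(2\varepsilon)^\beta/\Gamma(\beta+1)$. The same bound holds on the continuous functions on the diameter. For small $\varepsilon$, we therefore have $\|c^{-1}P'\|<1$ on both spaces. The equation has a unique solution in each, so $v$ extends to an element of $\mathcal H$. Since $v$ is real, Schwarz reflection makes it analytic on the open diameter. The same is then true of $u=v^{(N)}$. ∎

For the rest of this subsection we replace $t$ by $1-t$ and keep the names of all functions. The final time is now $t=0$, and $x=\bar x+I^{(\alpha)}_{1-}(Ax+Bu)$. By Lemma 1(a),
$$
X=X^0+Ru,\qquad R=\sum_\beta I^\beta_{1-}[k_\beta].
$$
Here $R=(R_0,\dots,R_{n+m})^\top$ is a column of right operators, $R_0$ is the identity, and the other entries have positive exponents. The free motion $X^0$ is a series of terms $(1-t)^\beta$ times holomorphic functions. It is bounded and holomorphic on $V'=\{z\in V:\operatorname{Re}z<1\}$.

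We next eliminate the first-order equations. Split $Ru=(y,\zeta)$, where $y$ consists of the components $0,\dots,n$. Then $\zeta=I^1_{1-}(A'\zeta+A''y)$ for analytic matrices $A'$ and $A''$. Solving this equation defines a right operator $E:y\mapsto(y,\zeta)$ with integer exponents. Hence
$$
R=E\,(R_0,\dots,R_n)^\top,\qquad R_l=I^{\alpha_l}_{1-}\sum_{l'=0}^nC_{ll'}R_{l'}\quad(1\le l\le n), \tag{7}
$$
where the right operators $C_{ll'}$ have integer exponents. Let $F=\{l: 0\le l\le n,\ R_l\ne0\}$. For $l\in F$, let $\gamma_l$ and $r_l$ be the order and the leading coefficient of $R_l$.

**Lemma 6** (Orders of the states). *If $\alpha_1,\dots,\alpha_n$ are nonresonant, then the numbers $\gamma_l$, $l\in F$, are distinct modulo $1$.*

*Proof.* By induction on $\gamma_l$, we construct sets $S_l\subset F\setminus\{0\}$ with $\gamma_l\equiv\alpha(S_l)\pmod1$. We take $S_0=\emptyset$. For $l\ge1$, we require that $l\in S_l$ and that all other $l'\in S_l$ have $\gamma_{l'}<\gamma_l$. Such sets are different for different $l$, so their sums are distinct modulo $1$ by nonresonance.

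Let $l\ge1$, and let $\nu$ be the least order of a nonzero term $C_{ll'}R_{l'}$ in (7). Then $\gamma_l\ge\alpha_l+\nu$, so every $l'$ attaining $\nu$ has $\gamma_{l'}\le\nu<\gamma_l$. It also has $\gamma_{l'}\equiv\nu\pmod1$. By the induction hypothesis, only one $l'$ can attain $\nu$. Thus no cancellation occurs and $\gamma_l=\alpha_l+\nu$. Since $l\notin S_{l'}$, the set $S_l=S_{l'}\cup\{l\}$ has the required properties. ∎

**Theorem 2** (Regularity for nonresonant orders). *Let $\alpha_1,\dots,\alpha_n$ be nonresonant and let $m\ge0$. Then problem (2) has a regular optimal control. Moreover, either $J[u]$ is a function of finitely many linear functionals of $u$, or every extremal is regular.*

*Proof.* Put $g=qX^0+\ell$, which is bounded and holomorphic on $V'$. Up to a constant,
$$
J[u]=\varphi(x(0))+\langle g,Ru\rangle+\tfrac12\langle Ru,qRu\rangle. \tag{8}
$$
Because $E$ has integer exponents, $E^+=E^-$ and $E^{[j]}=E^{[0]}$. Put $Q=E^{[0]}qE^+$, a matrix of left operators with integer exponents. By (7) and Lemma 1(c),
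$$
P_j^\pm:=R^{[j]}qR^\pm=\sum_{l,l'\in F}R_l^{[j]}\,Q_{ll'}\,R_{l'}^\pm . \tag{9}
$$

**Case 1: $Q_{ll'}=0$ for all $l,l'\in F$.** Write $Ru=Ey=(y,\zeta)$. Then $E^+y=(y,\tilde\zeta)$, where $\tilde\zeta=-I^1_{0+}(A'\tilde\zeta+A''y)$. The functions $\zeta$ and $\tilde\zeta$ solve the same linear differential equation, and $\tilde\zeta(0)=0$. Hence $Ey=E^+y+\Phi\,\zeta(0)$ for a fixed holomorphic matrix function $\Phi$. It follows that
$$
\langle Ru,qRu\rangle=\langle y,Qy\rangle+\langle Ru,q\Phi\,\zeta(0)\rangle=\langle u,R^{[0]}(q\Phi)\,\zeta(0)\rangle .
$$
By (8), $J$ depends on $u$ only through its integrals against the components of
$$R^{[0]}g,\qquad R^{[0]}(q\Phi),\qquad \sum_{\beta>0}t^{\beta-1}k_\beta(0,t)/\Gamma(\beta).$$
These functions are integrable and, by (1), analytic on $(0,1)$. Lemmas 2 and 3 give a regular optimal control.

**Case 2: $Q_{ll'}\ne0$ for some $l,l'\in F$.** We show that every extremal $u$ is regular. Suppose instead that $u$ is analytic on no subinterval of an open interval $U\subset(0,1)$. Then $\sigma=0$ on $U$, since $u$ is locally constant wherever $\sigma\ne0$.

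*Step 1: continuation around the final time.* Put $p=(0,\nabla\varphi(x(0)))$. For $j\ge0$, define
$$
\sigma_j(t)=R^{[j]}(qRu+g)(t)+\sum_{\beta>0}e^{2\pi\mathrm ij\beta}\frac{t^{\beta-1}}{\Gamma(\beta)}\,p\cdot k_\beta(0,t).
$$
By (8) and Lemma 3, $\sigma_0=\sigma$.

On the connected slit domain $D=V'\setminus[0,1)$, use principal powers to define
$$
Y(z)=\sum_{\beta>0}\frac1{\Gamma(\beta)}\int_0^1(s-z)^{\beta-1}k_\beta(z,s)u(s)\,ds .
$$
This function is bounded and holomorphic. It extends continuously to each side of the slit, because $z\mapsto(\,\cdot-z)^{\beta-1}\in L^1(0,1)$ extends continuously to each closed half-plane. For $s<t$, the factor $(s-z)^{\beta-1}$ tends to $-e^{\mp\mathrm i\pi\beta}(t-s)^{\beta-1}$ as $z\to t\pm\mathrm i0$. Thus
$$
Y(t\pm\mathrm i0)=Ru(t)-R^\mp u(t),
$$
where the terms with $\beta=0$ cancel on the right.

Now take $0<\arg z<2\pi$ on $D$. Using (1) with $t_1=0$, define the holomorphic functions
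$$
\Psi_j(z)=R^{[j]}(qY+g)(z)+\sum_{\beta>0}e^{2\pi\mathrm ij\beta}\frac{z^{\beta-1}}{\Gamma(\beta)}\,p\cdot k_\beta(0,z).
$$
They have continuous boundary values on both sides of $(0,1)$. On the lower side, $z^\beta$ acquires the factor $e^{2\pi\mathrm i\beta}$. Therefore
$$
\Psi_j(t+\mathrm i0)=\sigma_j-P_j^-u,\qquad \Psi_j(t-\mathrm i0)=\sigma_{j+1}-P_{j+1}^+u. \tag{10}
$$

*Step 2: operator identities.* We claim that
$$
P_0^-=0,\qquad P_j^+=P_j^-\quad(j\ge1). \tag{11}
$$
On $U$ we have $\Psi_0(t+\mathrm i0)=-P_0^-u$. Lemma 5 and the choice of $U$ force $P_0^-=0$. Then $\Psi_0$ has zero boundary values on $U$, so $\Psi_0\equiv0$.

Suppose that $\Psi_{j-1}\equiv0$. The second identity in (10) gives $\sigma_j=P_j^+u$, and the first becomes
$$\Psi_j(t+\mathrm i0)=(P_j^+-P_j^-)u.$$
Lemma 5 forces $P_j^+=P_j^-$, and hence $\Psi_j\equiv0$. This proves (11) by induction.

*Step 3: leading coefficients.* For $l,l'\in F$ with $Q_{ll'}\ne0$, let $\nu_{ll'}\in\mathbb Z$ and $e_{ll'}$ be the order and the leading coefficient of $Q_{ll'}$. Let $\mu$ be the least value of $\gamma_l+\nu_{ll'}+\gamma_{l'}$. By Lemma 6, for each $l$ at most one $l'$ attains this value. Let $G\neq\emptyset$ be the set of those $l$ for which one does, and put
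$$
c_l=(-1)^{\nu_{ll'}}r_l\,e_{ll'}\,r_{l'}\not\equiv0,\qquad b_j=\sum_{l\in G}e^{\mathrm i\pi(2j+1)\gamma_l}c_l .
$$
Apply Lemma 1 to (9) and substitute $\gamma_{l'}=\mu-\gamma_l-\nu_{ll'}$. The coefficient of order $\mu$ is $e^{-\mathrm i\pi\mu}b_j$ in $P_j^-$, and it is $e^{\mathrm i\pi\mu}b_{j-1}$ in $P_j^+$. So (11) gives $b_j\equiv0$ for all $j\ge0$.

By Lemma 6, the numbers $e^{2\pi\mathrm i\gamma_l}$, $l\in G$, are distinct. Their Vandermonde matrix is invertible, so every $c_l$ vanishes identically. This contradiction shows that every extremal is regular. Lemma 3 then gives a regular optimal control. ∎

Theorems 1 and 2 combine into the criterion.

**Corollary 2** (Resonance criterion). *For $\alpha_1,\dots,\alpha_n\in(0,1)$, the following are equivalent:*

*(i) the $2^n$ subset sums of the orders are distinct modulo $1$;*

*(ii) for every $m\ge0$, every problem (2) has a regular optimal control;*

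*(iii) some measurable $u:[0,1]\to[-1,1]$ is not the unique optimal control of any problem (2), for any $m\ge0$.*

*If $\alpha_1+\dots+\alpha_n<2$, in particular if $n\le2$, the equivalence remains true when only $m=0$ is allowed.*

*Proof.* Theorem 2 gives (i)⇒(ii). Nonregular controls exist, so (ii)⇒(iii). Theorem 1 gives (iii)⇒(i). If the orders sum to less than $2$, then $d\le1$ in Theorem 1, and so $m=0$. ∎

## 4. An Illustrative Example

We return to the original direction of time. Consider the problem
$$
\int_0^1u\,(h(t)-x_2)\,dt\to\max,\qquad
{}^cD^{\alpha_1}_{0+}x_1=u,\quad {}^cD^{1/2}_{0+}x_2=\frac{x_1}{\sqrt{2-t}},\quad x(0)=0,\quad|u|\le1 .
$$
Given a measurable $u^*:[0,1]\to[-1,1]$, choose the analytic function
$$
h(t)=\int_0^1\frac{u^*(s)\,ds}{\operatorname{AGM}(\sqrt{2-t},\sqrt{2-s})},
$$
where AGM is the arithmetic-geometric mean.

For $\alpha_1=1/2$, Gauss's integral formula for this mean gives
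$$x_2(t)=\int_0^t\frac{u(s)\,ds}{\operatorname{AGM}(\sqrt{2-t},\sqrt{2-s})}.$$
This is the construction of Theorem 1 with $d=1$ and $a=1/2$. Hence $u^*$ is the only optimal control and the only extremal.

Now keep the same data and take $\alpha_1=1/3$. The subset sums $0,\frac13,\frac12,\frac56$ are distinct modulo $1$. Here $F=\{0,1,2\}$ and $Q_{02}=q_{02}=-1$, so Case 2 of the proof of Theorem 2 applies. Every extremal is now regular.

A variant shows why that proof has to go around the final time. Take the nonresonant orders $(1/4,1/2)$ and
$$
{}^cD^{1/4}_{0+}x_1=u,\qquad{}^cD^{1/2}_{0+}x_2=u,\qquad x(0)=0,\qquad L=2h(t)u-ux_2+\frac{x_1^2}{\sqrt2},\qquad\varphi=0 .
$$
In Step 3 we find $b_0=0$ and $b_1=-2+2\mathrm i$. If $h$ is analytic on the closed interval, every extremal is regular.

On the other hand, extend $u$ by zero for $t>1$. The standard Plancherel identity for fractional integrals (compare [11]) gives
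$$\int_0^1u\,I^{1/2}u\,dt=\cos\frac\pi4\int_0^\infty(I^{1/4}u)^2dt.$$
Therefore
$$
J[u]=2\langle h,u\rangle-\frac1{\sqrt2}\int_1^\infty(I^{1/4}u)^2dt .
$$
The last integral is positive for $u\neq0$. Indeed, if $I^{1/4}u=0$ on $(1,\infty)$, its expansion at infinity shows that all polynomial moments of $u$ vanish. Any prescribed $u^*$ is thus the only optimal control for
$$
h(s)=\frac1{\sqrt2\,\Gamma(1/4)}\int_1^\infty(t-s)^{-3/4}\,I^{1/4}u^*(t)\,dt .
$$
This function is continuous on $[0,1]$ and analytic on $[0,1)$. Hence Theorem 2 fails if one coefficient is allowed to be merely continuous at the final time.

## 5. Conclusions

We have characterized the multi-orders for which Sussmann's regularity holds in the class (2). When the subset sums of the orders are distinct modulo $1$, some optimal control is analytic on an open dense set. Otherwise, every admissible measurable function is a unique optimum, and only one analytic coefficient has to be adapted to it. In particular, the bounded measurable controls of [8] cannot be replaced by any smaller class of scalar controls valid for all multi-orders, even for analytic data and two states.

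Two questions remain open here. If first-order equations are excluded and every resonance has $d\ge2$, neither theorem applies. Also, the proof of Theorem 2 uses the linear-quadratic structure, and we do not know whether nonresonance implies regularity for nonlinear control-affine systems.
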